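# Fourier Tails and Small Depth Circuits: A Converse to the Linial–Mansour–Nisan Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linial, Mansour and Nisan proved that the Fourier spectrum of a small constant-depth circuit has a rapidly decaying tail. We show that, up to approximation, circuits of small depth are the only source of such tails. If the Fourier weight of a Boolean function above level $k$ is at most $2\cdot2^{-k/t}$ for every $k$, then the function is $\epsilon$-approximated by an AND/OR circuit of depth $O(\log(t/\epsilon))$ and size $2^{\mathrm{poly}(t/\epsilon)}$. For fixed $\epsilon$ this depth is optimal up to a factor $\log\log t$. At any large fixed depth $d$, size $\exp\exp(t^{O(1/d)})$ suffices, which is optimal up to the constant in the exponent.

It follows that a small Fourier tail alone implies approximation by low-degree polynomials over every field, and that $AC^0$ can be learned in quasipolynomial time with AND/OR hypotheses of depth $O(\log\log n)$.

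## 1. Introduction

The theorem of Linial, Mansour and Nisan [13] passes from computation to the Fourier spectrum. Say that a Boolean function $f$ has *tail parameter* $t$ if

$$\sum_{|S|>k}\hat f(S)^2\le 2\cdot 2^{-k/t}\qquad\text{for every }k.$$

In its sharp form, due to Tal [19], the theorem says that a circuit of size $M$ and depth $d$ has tail parameter $(O(\log M))^{d-1}$. This paper goes in the other direction, from the spectrum to a circuit.

A converse was first conjectured by Benjamini, Kalai and Schramm [3], for monotone functions of low average sensitivity. O'Donnell and Wimmer [16] refuted it. Weaker forms, proposed by O'Donnell, Kalai and Hatami, were refuted by Rossman, Servedio and Tan [17]. Their examples show that tail parameter $t$ does not give approximating circuits of constant depth and size $2^{\mathrm{poly}(t)}$.

The published upper bounds known to us are far from these lower bounds. Friedgut's junta theorem [7] gives depth two, but size doubly exponential in $t$. The same holds for its extensions to biased measures [6, 10]. The sparse Fourier approximations of [12] give size $2^{\mathrm{poly}(t)}$, but converting them directly to AND/OR circuits gives depth nearly linear in $t$. Stronger conclusions are known when the sensitivity is bounded at *every* input [8, 11], a hypothesis that already excludes small-width DNFs.

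We show that logarithmic depth is enough.

**MAIN THEOREM.** *There is an absolute constant $C$ such that the following holds. Let $f$ have tail parameter $t\ge2$, and let $0<\epsilon<1/2$. For every $d\ge C$, $f$ is $\epsilon$-approximated by a circuit of depth at most $d$ and size $M$, where*

$$\log\log M\le C\,(t/\epsilon)^{C/d}\log(t/\epsilon).$$

*In particular, $f$ is $\epsilon$-approximated in depth $O(\log(t/\epsilon))$ and size $2^{(t/\epsilon)^{O(1)}}$.*

Neither bound depends on the number of variables. The proof has three parts.

1. Suppose a shallow circuit recognizes a sparse set of edges of the cube that contains most sensitive edges of $f$. Then $f(x)$ can be found by walking from $x$ toward a hard-wired point while avoiding those edges. Evaluating a smooth function by moving toward hard-wired values is an idea of [8].
2. The sensitive edges in one direction form a rare event, so we need shallow supersets of rare events. We build them for smoothed versions of the events, by induction on the amount of smoothing. A walk plays the same role in each inductive step.
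3. The supersets from the preceding step may be much too large to avoid. We therefore let the walk meet a harmful edge, record it, and continue inside the smaller event that this edge is harmful. A potential function in the spirit of Erdős and Selfridge [5] limits how often this happens. As a result, losses do not accumulate from one step to the next.

The theorem has the following consequences.

(1) Every function obeying the Fourier inequality that [13] proves for $AC^0$ is approximated in quasipolynomial size and depth $O(\log\log n)$.

(2) $AC^0$ can be learned from random examples in quasipolynomial time with such a circuit as the hypothesis.

(3) A function with tail parameter $t$ agrees on most inputs with an integer polynomial of degree $t^{O(\log t)}$.

(4) Up to approximation, the tail parameter and the circuit measure $(\log M)^{d-1}$ are quasipolynomially related.

Our proof uses the decay of the tail. We do not know whether low average sensitivity alone gives the same conclusion.

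Section 2 fixes notation. Section 3 constructs the supersets, and Section 4 deduces the Main Theorem. Section 5 treats optimality and the consequences.

## 2. Notation

**2.1. Fourier Transform.** Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$, with $n\ge2$. The uniform measure is $\mu$. We write $x^l$ for $x$ with coordinate $l$ flipped, and call $\{x,x^l\}$ an *edge in direction $l$*. The *sensitivity* $s_f(x)$ is the number of $l$ with $f(x^l)\ne f(x)$.

Put $W^{>k}(f)=\sum_{|S|>k}\hat f(S)^2$. Let $\Delta$ be the operator that multiplies the $S$th Fourier coefficient by $|S|$. For Boolean $f$ we have $\Delta f=s_f\cdot f$, so

$$\mathbf E\,s_f^2=\sum_S|S|^2\hat f(S)^2 .$$

**2.2. Circuits.** Circuits have AND and OR gates of unbounded fan-in. Negations are used freely, since moving them to the inputs at most doubles the size. A circuit $\epsilon$-approximates $f$ if the two differ on a set of measure at most $\epsilon$. We identify a set with its indicator function.

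Ajtai [1] showed that a constant-depth circuit of size $\mathrm{poly}(N)$ distinguishes $N$-bit strings of weight at least $2N/3$ from those of weight at most $N/3$.

**2.3. Noise.** Let $T_ph(x)=\mathbf E\,h(y)$, where $y$ is obtained from $x$ by resampling each coordinate independently with probability $p$. This operator multiplies $\hat h(S)$ by $(1-p)^{|S|}$. The hypercontractive inequality [4] states that $\|T_ph\|_2\le\|h\|_{1+(1-p)^2}$. For $0\le h\le1$ it gives

$$\mathbf E\,(T_ph)^2\le(\mathbf E\,h)^{1+p/2}.\tag{1}$$

**2.4. Miscellaneous.** Logarithms are to base 2. Friedgut's theorem [7] states that $f$ is $\epsilon$-approximated by a function of $2^{O(\mathbf E s_f/\epsilon)}$ variables.

## 3. Main Lemma

We start with two general facts. The first is a form of approximate counting [1, 18].

**LEMMA 1.** *Let $u=\sum_ic_ig_i$, where $c_i\ge0$, $\sum c_i\le2^s$, and each $g_i$ is a $0/1$-valued circuit of depth at most $d$ and size at most $M$ on $n\le 2^s$ variables. There is a function $U$ with*

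$$1+u\le U\le\Big(1+\frac1{10s}\Big)(1+u)$$

*that takes $\mathrm{poly}(s)$ values, each on a set of depth $d+O(1)$ and size $M2^{\mathrm{poly}(s)}$.*

PROOF. Put $Z=1+\sum c_i$ and $\eta=1/(30s)$. Then $\pi(x)=(1+u(x))/Z$ is the probability that a random circuit, drawn from the $g_i$ and the constant 1, accepts $x$.

For a threshold $\vartheta\in[1/Z,1)$, draw $m=\lceil200/(\eta^2\vartheta)\rceil$ such circuits. Accept if at least $(1+\eta/2)\vartheta m=O(s^2)$ of them accept. This test is a DNF of size $2^{O(s^3)}$ over the circuits. By Chebyshev's inequality, with probability at least $0.9$ it rejects when $\pi(x)\le\vartheta$ and accepts when $\pi(x)\ge(1+\eta)\vartheta$. Apply Ajtai's circuit to $O(n)$ independent copies. With high probability the resulting test is correct for all $x$ at once.

Use the thresholds $(1+\eta)^i/Z$ for $i\ge0$, always rejecting once the threshold reaches 1. Set $U(x)=(1+\eta)^{i+1}$ for the first $i$ whose test rejects. Then $1+u\le U\le(1+\eta)^2(1+u)$. □

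The second fact compares two amounts of noise.

**LEMMA 2.** *Let $0\le h\le1$, $0<q\le1$, $L\ge2$ and $0<\alpha\le1/4$. The set $X=\{T_{q/L}h\ge\alpha,\ T_qh<\alpha^{11L}\}$ has measure at most $\alpha^2\,\mathbf E h$.*

PROOF. Put each coordinate in $B$ independently with probability $q$. Let $h_B$ be $h$ with noise $1/L$ applied inside $B$, and let $\bar h_B$ be $h$ averaged over the coordinates in $B$. Their expectations over $B$ are $T_{q/L}h$ and $T_qh$.

Let $h_B'=h_B\cdot1[\bar h_B\le\alpha^{10L}]$. For $x\in X$, Markov's inequality gives $\mathbf E_Bh'_B(x)\ge\alpha-\alpha^L\ge\alpha/2$. Applying (1) in each subcube spanned by $B$,

$$\frac{\alpha^2}4\,\mu(X)\le\mathbf E_{B,x}\,h'_B(x)^2\le(\alpha^{10L})^{1/(2L)}\,\mathbf Eh=\alpha^5\,\mathbf Eh.\qquad\square$$

**3.1. Patterns and Covers.** Fix a Boolean function $f$ and integers $J\ge1$, $L\ge2$ and $s$. Put

$$K=(22L)^J,\qquad b=\lceil C_0K\log(ns)\rceil ,$$

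where $C_0$ is a sufficiently large absolute constant. For the rest of this section we assume

$$b\le s\qquad\text{and}\qquad\Pr[s_f>s]\le2^{-b}.\tag{A}$$

In particular, $s$ is large and exceeds both $K$ and $1+\log n$. A quantity is *negligible* if it is at most $(ns)^{O(K)}2^{-b}$. The constant in this $O(K)$ never depends on $C_0$.

A *pattern* of *order* $k$ is a list $(v_1,c_1),\dots,(v_k,c_k)$ with $v_i\in\{0,1\}^n$ and $c_i=\pm1$. It defines the set

$$D=\{x: f(x\oplus v_i)=c_i\text{ for all }i\},$$

and we use one letter for the list and the set. Its $k$ *children in direction $l$* are obtained by appending one of the pairs $(v_i^l,-c_i)$. Repeated extension grows a tree of sensitive edges, like those studied in [9]. If $x\in D$ and $x^l\notin D$, then $x$ lies in a child in direction $l$. Summing over all $kn$ children $D'$ gives

$$\sum_{D'}1_{D'}(x)=1_D(x)\sum_{i}s_f(x\oplus v_i)\le ks\,1_D(x)+e_D(x),\tag{2}$$

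where $e_D(x)=n\cdot\#\{i:s_f(x\oplus v_i)>s\}$ has mean at most $kn2^{-b}$.

The *weight* of $D$ is $w(D)=\mu(D)+n^{-k}$.

**LEMMA 3.** *Let $D$ have order at most $K$. The weights of its children sum to at most $s^2w(D)$. Also, for all $x$, $l$ and $0<p\le1$,*

$$|T_p1_D(x)-T_p1_D(x^l)|\le\frac2p\sum_{D'\text{ in direction }l}T_p1_{D'}(x).$$

PROOF. By (2), the weights sum to at most $ks\mu(D)+kn2^{-b}+kn^{-k}\le s^2w(D)$.

Let $g$ be the sum of the children in direction $l$. Then $|1_D(z)-1_D(z^l)|\le g(z)+g(z^l)$, so the left side of the inequality is at most $T_pg(x)+T_pg(x^l)$. The noise distributions around $x$ and $x^l$ differ pointwise by a factor of at most $(2-p)/p$, which gives the bound. □

For $0\le j\le J$ put

$$p_j=L^{-j},\qquad r_j=(22L)^{J-j},\qquad a_j=s^{-12r_j},\qquad k_j=2+\sum_{i>j}r_i .$$

Note that $a_{j-1}=a_j^{22L}$, and that $1/p_j$ and $k_j$ are at most $K$.

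A *$j$-cover* of a pattern $E$ is a random set $C$ such that

$$\mathbf E\,\mu(C)\le a_j^{-4}\,w(E),\qquad \mathbf E\,\mu\big(\{T_{p_j}1_E\ge a_j\}\setminus C\big)\le a_j\,w(E).$$

We shall build $j$-covers from $(j-1)$-covers with constant additional depth. Lemma 2 alone would replace the exponent 4 by one of order $L$. The purpose of the construction is to restore the exponent 4.

Fix $j\ge1$ and a pattern $E$ of order at most $k_j$. Write $p,r,a$ for $p_j,r_j,a_j$, and $F_D$ for $T_p1_D$. Consider the tree of descendants of $E$, in generations $0,\dots,r$. By Lemma 3, generation $g$ has total weight at most $s^{2g}w(E)$.

The leaves have order at most $k_{j-1}$. Suppose that each leaf $D$ has a $(j-1)$-cover $C_D$. Lemma 2 with $\alpha=a^2$ gives

$$\mathbf E\,\mu(C_D)\le a^{-88L}w(D),\qquad\mathbf E\,\mu(\{F_D\ge a^2\}\setminus C_D)\le2a^4w(D).\tag{3}$$

The definitions below are made for each outcome of these covers. They use the parameters

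$$\sigma=s^{-1080L},\qquad H=s^3/\sigma,\qquad\theta=s^{-9},\qquad A_g=a\,s^{-12g}.$$

Thus $\sigma^r=a^{90L}$, $A_0=a$ and $A_r=a^2$.

**3.2. The Walk.** A random *update* does nothing with probability $1-\sigma$. Otherwise it overwrites a uniformly chosen coordinate with a uniform bit. From any point, it flips a given coordinate with probability $\sigma/(2n)$.

A *word* consists of $n$ independent updates. Applied to $x$, it traces a path $x=x_0,x_1,\dots,x_n$. A path and its reversal are equally likely, given their starting points. Let $Ph(x)=\mathbf E\,h(x_n)$.

Define the *danger* $u_D$ from the leaves upward. For a leaf, $u_D=2\cdot1_{C_D}$. For any other $D$, let

$$d_D(x)=\mathbf E\sum_{i:\,x_i\ne x_{i-1}}\ \sum_{D'}\big(u_{D'}(x_{i-1})+u_{D'}(x_i)\big),$$

where $D'$ ranges over the children of $D$ in the direction of the edge $\{x_{i-1},x_i\}$. With $\eta=1/(10s)$, let

$$u_D=30s\sum_{i\ge0}(1+\eta)^{-i}P^id_D .$$

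The coefficients in this sum total at most $s^3$, and

$$Pu_D\le(1+\eta)u_D,\qquad d_D\le u_D/(30s).\tag{4}$$

Unfolding the recursion writes $u_D$ as a nonnegative combination of circuits. Each is an AND of literals and one restriction of a leaf cover. The coefficients total at most $2(2nKs^3)^r\le2^s$. Hence Lemma 1 supplies an approximation $U_D$ to $1+u_D$.

Call $x$ *$D$-safe* if $U_D(x)\le2$. An unsafe point has $u_D\ge1/2$. If $D$ is a leaf, a $D$-safe point lies outside $C_D$.

Now let $D$ be in generation $g<r$. A path is *open* for $D$ if, for every edge it crosses, both endpoints are safe for all children of $D$ in the direction of that edge. Put

$$\omega_D=\min\{1,(2/U_D)^s\}.$$

One step of the *$D$-walk* from $x$ draws a word and a uniform $\xi\in[0,1]$. The step is *accepted* if the proposed path is open and $\xi\le\omega_D(x_n)/\omega_D(x)$. The walk then moves to $x_n$; otherwise it stays at $x$. This is a Metropolis chain. Since openness is invariant under reversal, the chain is reversible with respect to $\omega_D\mu$.

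**LEMMA 4.** (a) *The expected measure of the points that are not $E$-safe is at most $4a^3w(E)$.*

(b) *If $U_D(x)\le4$, a step of the $D$-walk from $x$ is accepted with probability at least $1/(6s)$.*

PROOF. (a) Updates preserve $\mu$, so $\mathbf E_xd_D=\sigma\sum_{D'}\mathbf E_xu_{D'}$, where the sum is over all children. Hence $\mathbf E_xu_D\le\sigma s^3\sum_{D'}\mathbf E_xu_{D'}$. By (3), the mean of $u_E$ over $x$ and the covers is at most

$$2(\sigma s^5)^r a^{-88L}w(E)\le2a^{2L-1}w(E)\le2a^3w(E).$$

Apply Markov's inequality.

(b) By (4), the path fails to be open with probability at most $2d_D(x)\le1/(5s)$. Also by (4), $\mathbf E\,U_D(x_n)\le(1+\eta)^2U_D(x)$. So $U_D(x_n)\le(1+1/s)U_D(x)$ holds with probability at least

$$1-\frac{(1+\eta)^2}{1+1/s}\ge\frac{0.7}{s}.$$

In that case $\omega_D(x_n)\ge\omega_D(x)/e$. The step is therefore accepted with probability at least $0.5/(es)$. □

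Call an edge *steep* for $D$ if $F_D$ changes across it by more than $\theta A_g$. The next lemma says that the other edges are harmless, even in aggregate.

**LEMMA 5.** *Let $D$ be in generation $g<r$. Start the $D$-walk $X_0,\dots,X_H$ from the measure $\omega_D\mu$, whose total mass is at most 1. Outside an event of negligible measure:*

(a) *at least $s/\sigma$ steps are accepted;*

(b) *if $F_D(X_0)\ge A_g$ and no open proposed path crosses a steep edge, then $F_D(X_H)\ge a^2$.*

PROOF. (a) The set $\{U_D>4\}$ has measure at most $2^{-s}$ under $\omega_D\mu$. By stationarity, visiting it is a negligible event. Until such a visit, Lemma 4(b) applies at every step. Since $H/(6s)\ge2s/\sigma$, the Chernoff bound proves (a).

(b) Call $x$ *regular* if $T_pe_D(x)\le a^2$. The irregular points have negligible measure. The law of each point on a proposed path is dominated by $\mu$, so meeting an irregular point on any such path is a negligible event.

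Call an edge *calm* if it is not steep and both its endpoints are regular. Put $\varphi=\min\{1,F_D/A_g\}$. A calm edge changes $\varphi$ by at most $\theta$. Moreover, for every $x$,

$$\sum_{l:\ \{x,x^l\}\text{ calm}}|\varphi(x)-\varphi(x^l)|\le s^4.\tag{5}$$

Indeed, the sum is zero if $x$ is irregular or $F_D(x)>2A_g$. Otherwise Lemma 3 and (2) bound it by $(2/p)(2s^2A_g+a^2)/A_g\le s^4$.

Modify the walk so that it also rejects every path crossing an edge that is not calm. The new chain is again reversible with respect to $\omega_D\mu$. Run with the same random choices, it agrees with the old chain in the situation of (b), unless an irregular point is met. It therefore suffices to show that, for the new chain in stationarity, $|\varphi(X_H)-\varphi(X_0)|>1/4$ has negligible probability.

Consider one step from $x$. Let $\delta$ be the change in $\varphi$, and let $m(x)=\mathbf E\,\delta$. Then $|\delta|\le Y$, where $Y$ is the total variation of $\varphi$ along the calm edges of the proposed path. Applying (5) to one update at a time gives $|m(x)|\le\sigma s^4\le1/8$ and

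$$\mathbf E\,e^{Y/\theta}\le\Big(1+\frac{\sigma s^4}{n\theta}\Big)^n\le1+\frac{2\sigma s^4}\theta .$$

For $|\kappa|\le1/\theta$, comparing power series gives $e^{\kappa\delta}-1-\kappa\delta\le(\kappa\theta)^2(e^{Y/\theta}-1)$. Hence

$$\mathbf E\,e^{\kappa(\delta-m(x))}\le\exp(2\kappa^2\theta\sigma s^4).\tag{6}$$

We cancel the drift $m$ by the forward–backward martingale decomposition of Lyons and Zheng [14]; see also [15]. Put

$$Z=\varphi(X_H)-\varphi(X_0)-\sum_{i=0}^{H-1}m(X_i),\qquad Z'=\varphi(X_0)-\varphi(X_H)-\sum_{i=1}^{H}m(X_i).$$

By (6), $\mathbf E\,e^{\kappa Z}\le\exp(2\kappa^2/s^2)$. Taking $\kappa=\pm s^2/32$ gives $\Pr[|Z|>1/8]\le2e^{-s^2/512}$, which is negligible. By reversibility, $Z'$ has the same law as $Z$. Finally,

$$2\big(\varphi(X_H)-\varphi(X_0)\big)=Z-Z'+m(X_0)-m(X_H).$$

So outside a negligible event $\varphi$ changes by at most $1/4$. If $\varphi(X_0)=1$, then $F_D(X_H)\ge3A_g/4\ge a^2$. □

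**3.3. Routes.** A *seed* consists of $H$ independent pairs (word, $\xi$) for each of $r$ *stages*, numbered $0,\dots,r-1$.

A *route* from an $E$-safe point $x$ begins by *entering* $E$ at $x$. After entering a pattern $D$ of generation $g<r$, it runs the $D$-walk from the point of entry, using stage $g$ of the seed.

At any step the route may *leave* $D$. To do so it chooses an edge $\{x_{i-1},x_i\}$ of the proposed path, and a child $D'$ in that direction for which $x_{i-1}$ is $D'$-safe. It then enters $D'$ at $x_{i-1}$.

The route ends when it enters a leaf or completes all $H$ steps of a stage. It *wins* if it completes a stage, with pattern $D$, having accepted at least $s/\sigma$ steps in that stage and ending at a point where $F_D\ge a^2$. There are no routes from points that are not $E$-safe.

**LEMMA 6.** *Let $D$ be in generation $g\le r$. For a uniform $x$ and a random seed, the expected number of ways for a route from $x$ to enter $D$ at $y$ is at most $s^{3g}\omega_D(y)2^{-n}$.*

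PROOF. Here $\omega_D$ is defined for leaves by the same formula. The ancestors of $D$ determine which children are chosen. Fix also, for each of the $g$ departures, the step and the position in the word. There are $(Hn)^g$ such choices. We claim that for each choice, the probability of entering $D$ at $y$ is at most $(\sigma/2n)^g\omega_D(y)2^{-n}$.

This holds for $g=0$, because $\omega_E=1$ on safe points. Suppose it holds for $D$. The $D$-walk preserves the bound, by stationarity. Replace $\omega_D$ by 1; the resulting bound is preserved by the first $i-1$ updates of the next word. The $i$th update independently flips the required coordinate with probability $\sigma/2n$. Finally, $\omega_{D'}=1$ wherever the child $D'$ may be entered. This proves the claim, and $Hn\cdot\sigma/2n\le s^3$. □

Call a seed *good* if, in each stage, any $s/\sigma$ of the words together overwrite all but at most $2H$ coordinates. A fixed collection of $s/\sigma$ words misses $2H$ given coordinates with probability at most $e^{-2Hs}$. So a seed fails to be good with probability at most $r2^H(ne^{-s})^{2H}$, which is negligible.

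For a good seed, let $C$ be the set of points from which some route wins. For any other seed, let $C=\emptyset$.

**LEMMA 7.** *If all leaf covers have depth at most $d$ and size at most $M$, then $C$ has depth $d+O(1)$ and size $M2^{s^{O(L)}}$.*

PROOF. Take an OR over all descriptions of a winning route. A description lists the departures, the children chosen, and which steps were accepted. There are at most $(KHn^22^H)^{r+1}=2^{s^{O(L)}}$ descriptions.

Once the seed and description are fixed, every point on every proposed path is obtained from $x$ by overwriting fixed coordinates with constants. Whether an update flips a coordinate is thus a literal or a constant. Safety, openness and the comparison with $\xi$ are constant-depth combinations of such literals and of level sets of the functions $U_D$. An AND over all steps checks that the description is correct.

The last stage accepts at least $s/\sigma$ words and the seed is good, so the final point depends on at most $2H$ bits of $x$. The condition $F_D\ge a^2$ at that point is therefore a DNF with at most $2^{2H}$ terms. □

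**LEMMA 8 (MAIN LEMMA).** *Assume (A). For $0\le j\le J$, every pattern of order at most $k_j$ has a $j$-cover that always has depth $O(j+1)$ and size $2^{(j+1)s^{O(L)}}$.*

PROOF. For $j=0$, the function $T_11_E$ is the constant $\mu(E)$. Take the whole cube if $\mu(E)\ge a_0$, and the empty set otherwise.

For $j\ge1$, take the set $C$ constructed above. Lemma 7 bounds its depth and size.

*The set $C$ is small.* Entry into a pattern of generation $g$ is independent of stage $g$ of the seed. By Lemma 6 and stationarity,

$$\mathbf E\,\mu(C)\le\sum_{g<r}s^{3g}\sum_{D\text{ in generation }g}\mu\{F_D\ge a^2\}\le a^{-2}\sum_{g<r}s^{5g}\,w(E)\le a^{-3}w(E).$$

*The set $C$ misses little.* Let $F_E(x)\ge a$. Consider the route that leaves its current pattern as soon as an open proposed path crosses a steep edge $\{x_{i-1},x_i\}$. By Lemma 3, some child $D'$ in that direction has

$$F_{D'}(x_{i-1})\ge\frac{p\,\theta A_g}{2K}\ge A_{g+1}.$$

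The route chooses this child. The choice is legal because the path is open. Thus a pattern $D$ of generation $g$ is always entered at a point where $F_D\ge A_g$.

If $x\notin C$, one of the following has occurred.

- The point $x$ is not $E$-safe. By Lemma 4(a), this has probability at most $4a^3w(E)$.
- The route enters a leaf $D$. The point of entry is $D$-safe, so it lies in $\{F_D\ge a^2\}\setminus C_D$. By Lemma 6 and (3), this has probability at most $2a^4s^{5r}w(E)\le2a^3w(E)$.
- The seed is not good, or the exceptional event of Lemma 5 occurs for a pattern that the route enters. The tree has $(ns)^{O(K)}$ patterns, so by Lemma 6 this has negligible probability.

Since $a\,w(E)\ge(ns)^{-12K}$, these probabilities sum to at most $a\,w(E)$ when $C_0$ is large. □

## 4. Approximation by Small Depth Circuits

**4.1. From Covers to a Circuit.** We first state the result in terms of sensitivity.

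**THEOREM 1.** *Assume (A). Let $0<\epsilon<1/2$ and $v\ge1$, and suppose that $\mathbf E\,s_f^2\le v^2$ and $L^J\ge8v^2/\epsilon$. Then $f$ is $\epsilon$-approximated by a circuit of depth $O(J)$ and size $2^{s^{O(L)}}$.*

PROOF. For $1\le l\le n$ and $c=\pm1$, consider the pattern $E_{l,c}=\{x: f(x)=c,\ f(x^l)=-c\}$ of order 2. These patterns have total weight at most $v+1\le2v$. Let $C_{l,c}$ be their $J$-covers, and let $p=p_J$. Recall that $a_J=s^{-12}$ and $s\ge L^J\ge 8v^2/\epsilon$.

Let $E$ be any set, and apply the noise $T_p$ to a uniform point one coordinate at a time. The probability of starting in $E$ and ending outside it is at most $\frac p2\sum_i\Pr[x\in E,\ x^i\notin E]$. Therefore

$$\mu\big(E_{l,c}\cap\{T_p1_{E_{l,c}}<1/2\}\big)\le p\,\mathbf E\big[1_{E_{l,c}}(x)\,(s_f(x)+s_f(x^l))\big].$$

The right sides sum to $2p\,\mathbf Es_f^2$. Hence

$$\sum_{l,c}\mathbf E\,\mu(E_{l,c}\setminus C_{l,c})\le2pv^2+2va_J\le\epsilon/2.\tag{7}$$

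Call an edge in direction $l$ *blocked* if it has an endpoint in $C_{l,1}\cup C_{l,-1}$. Choose $y$ uniformly. Starting at $x$, for $l=1,\dots,n$, overwrite coordinate $l$ with $y_l$ unless the current edge in direction $l$ is blocked. Since blocking is a property of the edge, every step preserves $\mu$.

By (7), the value of $f$ changes along the way with probability at most $\epsilon/2$. The set $S$ of coordinates that are skipped has expected size at most $4vs^{48}$, so $|S|>s^{49}$ with probability at most $\epsilon/2$. Fix $y$ and the covers so that these two failures together occur for at most an $\epsilon$ fraction of the inputs.

The circuit is an OR over all sets $S$ of size at most $s^{49}$ and all $z\in\{0,1\}^S$ with $f(z,y_{S^c})=1$. It checks that $x_S=z$ and that $S$ is the set of skipped coordinates. Given $S$, the point before step $l$ is a fixed restriction of $x$, so this check is an AND of $n$ tests of the covers. □

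**4.2. From Fourier Tails to Sensitivity.** It remains to verify (A).

**LEMMA 9.** *For every Boolean $f$ and integer $k\ge0$,*

$$\Pr[s_f>3(k+1)^3]\le(n^2+1)\,W^{>k}(f).$$

PROOF. Write $f=g+h$, where $g$ is the part of degree at most $k$. By Markov's inequality, outside a set of the stated measure we have $|\Delta h(x)|\le1$ and $\int_0^1(T_qh(x))^2dq\le1$.

For such $x$, $R(q)=T_qg(x)$ is a polynomial of degree at most $k$ with norm at most 2 in $L^2[0,1]$. The $i$th orthonormal Legendre polynomial on $[0,1]$ has derivative $\pm i(i+1)\sqrt{2i+1}$ at 0. The squares of these numbers, for $i\le k$, sum to at most $(k+1)^6$. By Cauchy–Schwarz, $|\Delta g(x)|=|R'(0)|\le2(k+1)^3$. Finally, $s_f(x)=|\Delta f(x)|$. □

PROOF OF THE MAIN THEOREM. Put $\tau=t/\epsilon$. The tail bound gives $\mathbf Es_f^2=O(t^2)$. By Friedgut's theorem, $f$ is $(\epsilon/16)$-approximated by a function of $2^{O(\tau)}$ variables.

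Fix the other variables at random. The restricted function has expected distance at most $\epsilon/8$ from $f$. In expectation, restriction increases neither $\mathbf Es_f^2$ nor $W^{>k}$. So for any one value of $k$, some restriction $f'$ is within $\epsilon/2$ of $f$ and satisfies

$$\log n=O(\tau),\qquad\mathbf Es_{f'}^2\le v^2,\qquad W^{>k}(f')\le8\cdot2^{-k/t},$$

where $1\le v=O(t)$ and $n$ now counts the variables of $f'$.

Let $Q=16v^2/\epsilon$, and let $c_1J$ bound the depth in Theorem 1. Take

$$J=\min\{\lfloor d/c_1\rfloor,\lceil\log Q\rceil\},\qquad L=\lceil Q^{1/J}\rceil .$$

Then $K\le44^JQ=\tau^{O(1)}$ and $L=O(\tau^{O(1/d)})$.

Let $k=\lceil\tau^{c_2}\rceil$ and $s=3(k+1)^3$. Then $b\le c_2\tau^{O(1)}$, with an exponent independent of $c_2$. For a large enough constant $c_2$, Lemma 9 gives (A). Theorem 1, applied to $f'$ with error $\epsilon/2$, yields depth at most $d$ and $\log\log M=O(L\log\tau)$. □

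The same proof, without Lemma 9, applies if the hypothesis is replaced by $\Pr[s_f>k]\le2\cdot2^{-k/t}$ for all $k$.

## 5. Further Corollaries

In this section $\epsilon$ is a fixed constant in $(0,1/4)$.

**5.1. The Depth Is Nearly Optimal.** Rossman, Servedio and Tan [17, Theorem 1] prove the following for $d+1\le c\sqrt{\log n}/\log\log n$. The $n$-variable Sipser function of depth $d+1$ is a read-once formula, and every circuit of depth $d$ and size at most $2^{n^{1/(6d)}}$ agrees with it on at most a $1/2+n^{-\Omega(1/d)}$ fraction of inputs.

By [19], this function has tail parameter $t=(O(\log n))^d$. Approximating it in depth $d$ therefore requires

$$\log\log M=\Omega(t^{1/d}/d).$$

So the exponent $O(1/d)$ in the Main Theorem has the right order. Now take $d=\Theta((\log n)^{1/3})$. Then $d=\Theta(\log t/\log\log t)$, while $\log\log M=\Omega(d^2)$, which is $\omega(\log t)$. Hence size $2^{\mathrm{poly}(t)}$ requires depth $\Omega(\log t/\log\log t)$.

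**5.2. The Original Inequality.** The weaker decay proved in [13] is already enough.

**COROLLARY 1.** *Let $c$ and $d$ be constants, and suppose that $W^{>k}(f)\le2n^c\,2^{-k^{1/d}/20}$ for all $k$. Then $f$ is $\epsilon$-approximated in depth $O(\log\log n)$ and size $n^{\mathrm{polylog}(n)}$.*

PROOF. The tail drops below $n^{-2}$ at a polylogarithmic level, so $\mathbf Es_f^2=\mathrm{polylog}(n)$. Take $L=2$ and $J=O(\log\log n)$, so that $K=\mathrm{polylog}(n)$. Lemma 9, with $k$ a sufficiently large power of $\log n$, gives (A) with $s=\mathrm{polylog}(n)$. Apply Theorem 1. □

**5.3. Learning with Shallow Hypotheses.** The algorithm of [13] outputs the sign of a real polynomial. That hypothesis can be replaced by a shallow AND/OR circuit.

**COROLLARY 2.** *Functions in $AC^0$ can be learned to error $\epsilon$ from uniform random examples in time $n^{\mathrm{polylog}(n)}$, with hypotheses of depth $O(\log\log n)$.*

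PROOF. Choose parameters as in Corollary 1, with a factor 2 to spare in the bounds on $\mathbf Es_f^2$ and $\Pr[s_f>s]$. Use [13] to find, in quasipolynomial time, a Boolean hypothesis $h$ with error at most $2^{-b-1}/(n+1)$. Then $\Pr[s_h\ne s_f]\le2^{-b-1}$, so Theorem 1 applies to $h$.

Its construction can be carried out by evaluating $h$. Only $2^{\mathrm{poly}(s)}$ patterns occur. The seeds and the point $y$ are chosen at random. The circuits in Lemma 1 are sampled by following the recursion for $u_D$, with $2^{\mathrm{poly}(s)}$ repetitions so that all the tests are correct with high probability.

Apart from the final table of values, $h$ is used only in the comparisons $\mu(E)\ge a_0$ and $F_D\ge a^2$. Each may be replaced by a test that accepts above the threshold and rejects below half of it. This doubles the bound on $\mathbf E\mu(C)$ in Lemma 8, which still lies below $a^{-4}w(E)$. Such tests are implemented by sampling in time $2^{\mathrm{poly}(s)}$.

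The proof of Theorem 1 bounds the expected error of the resulting circuit. Run it with a small constant multiple of $\epsilon$ and apply Markov's inequality. □

**5.4. Polynomials over Every Field.** In [13], mean-square approximation over the reals is presented as a complement to the approximations of Razborov and Smolensky over finite fields. An exponential tail in the first sense implies approximation in the second.

**COROLLARY 3.** *If $f$ has tail parameter $t\ge2$, then an integer polynomial of degree $t^{O(\log t)}$ equals $(1+f)/2$ on all but an $\epsilon$ fraction of the inputs.*

PROOF. A circuit of size $M$ and depth $d$ agrees, outside a set of measure $\epsilon/2$, with an integer polynomial of degree $(\log(M/\epsilon))^{O(d)}$ [2, 20]. Apply this to the circuit given by the Main Theorem with error $\epsilon/2$. □

**5.5. A Spectral Characterization.** Let $\mathrm{Tail}_\epsilon(f)$ be the least tail parameter $t\ge2$ of a Boolean function that $\epsilon$-approximates $f$. Let $\mathrm{Circ}_\epsilon(f)$ be the least value of $(\log M)^{d-1}$, with $M\ge4$ and $d\ge2$, such that some circuit of size at most $M$ and depth at most $d$ $\epsilon$-approximates $f$.

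**COROLLARY 4.** *For every Boolean function $f$,*

$$\mathrm{Tail}_\epsilon(f)\le\mathrm{Circ}_\epsilon(f)^{O(1)},\qquad\mathrm{Circ}_{2\epsilon}(f)\le2^{O(\log^2\mathrm{Tail}_\epsilon(f))}.$$

PROOF. The first inequality is Tal's theorem [19]. The second is the Main Theorem. □
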